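# Order Barriers for Pair-net Generators of Lévy Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** LévyGAN replaces the Lévy area of Brownian motion by the output of a "Pair-net": a single network, applied to the noise attached to each pair of coordinates, which can be reused in every dimension. Its samples have been used in an SDE solver with observed weak order two. We ask how far this order can be raised when the remaining iterated integrals may be generated in any way.

For finite ReLU and LeakyReLU networks, we prove that the highest weak order available in all dimensions is exactly four. Order five fails in all sufficiently large dimensions, whatever the width, depth and noise dimension. If the triple integrals are also generated locally, by a fixed rule, it fails from dimension five onwards. Order four is attained with one hidden layer.

We then allow any locally Lipschitz function with polynomially bounded gradient in place of the network. The best order available in all dimensions now grows linearly with the number $n\ge2$ of noise variables per coordinate: it lies between $\lfloor (n-3)/8\rfloor$ and $4\lfloor n/2\rfloor+3$. Both barriers rest on a rigidity theorem, by which order five in all dimensions determines the entire spectrum of the generator. The constructions are existence results.

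## 1 Introduction

Consider the Stratonovich equation
$$dX_t=V_0(X_t)\,dt+\sum_{i=1}^dV_i(X_t)\circ dW^i_t. \tag{1}$$
A numerical scheme with step size $h$ has weak order $p$ if it approximates $\mathbb E[\varphi(X_1)]$ with error $O(h^p)$. When the vector fields do not commute, high order schemes use substitutes for iterated integrals of $W$. The first of these that is difficult to sample is the following.

**Definition 1.1.** The Lévy area over $[0,1]$ is the antisymmetric matrix
$$A^{ij}=\frac12\int_0^1\big(W^i_t\,dW^j_t-W^j_t\,dW^i_t\big).$$

The limits of strong approximation are classical. Brownian increments alone give strong order $1/2$ in general [CC80], and $N$ linear observations of the path determine its area only to within order $N^{-1/2}$ [Dic07].

Weak approximation leaves more freedom. Davie [Dav14] and Foster [Fos24] give cheap substitutes for the area with correct low moments. Cubature formulae of every degree exist in each fixed dimension [LV04], and explicit formulae of degree seven, corresponding to weak order three, appear in [Fer+24]. The closest negative result we know is that the Gaussian splitting of Ninomiya and Ninomiya cannot reach degree seven with three stages [NN09, Remark 1.7].

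Jelinčič, Tao, Turner, Cass, Foster and Ni [Jel+23] learn the area instead. Their Pair-net attaches a noise vector to each coordinate and computes each entry from the two relevant vectors with a LeakyReLU network. They observe weak order two on the log-Heston model, and suggest generating higher terms of the log-signature as well. Since networks are universal approximators, one might expect larger Pair-nets to allow any order.

### 1.1 Our contributions

We say that a generator *supports order $p$* if, in every dimension, its output can be supplemented by higher integrals so that the moment conditions for weak order $p$ hold. We prove the following.

1. No finite ReLU or LeakyReLU Pair-net supports order five (Theorem 3.3). One with a single hidden layer supports order four (Theorem 3.4).
2. A locally Lipschitz Pair-net with polynomially bounded gradient and noise dimension $n\ge2$ supports order at most $4\lfloor n/2\rfloor+3$ (Theorem 4.1). For the value $n=3$ reported in the main text of [Jel+23], this is seven.
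3. For every $p$, some Pair-net in that class with $n=8p+3$ supports order $p$ (Theorem 4.2). It is given by an infinite series.

For arbitrary supplements, the barriers hold in all sufficiently large dimensions. For local supplements, they hold from an explicit dimension onwards. We prove no barrier for $d\le4$.

Several of our tools are borrowed. Showing that a conditional mean vanishes by taking two conditionally independent copies is standard for finitely forcible graphons [LS11]; see [New26] for a related rigidity of exchangeable sequences. Our trace argument is modelled on Jacobson's lemma on commutators, and the spectral conclusion is a form of Livšic's characterisation of the Volterra operator [GK70]. Section 4 adapts Rudin's density bound for $\Lambda(p)$ sets [Rud60], the greedy construction of Sidon sequences, and the random signs of Salem and Zygmund [Kah85].

### 1.2 Outline and Common Notation

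Section 2 defines the generators and schemes. Section 3 treats finite networks, and Section 4 treats the noise dimension. Proofs are in the appendices.

1. $W^i=W^i_1$ is the increment and $B$ is the Brownian bridge, which is independent of it. With $H^i=\int_0^1B^i_t\,dt$ and $b^{ij}=\int_0^1B^i_t\circ dB^j_t$, we have $A^{ij}=H^iW^j-W^iH^j+b^{ij}$.
2. For a word $u$ in the letters $0,\dots,d$, where $0$ is time, $S^u$ is the Stratonovich iterated integral over $[0,1]$. Its length is $|u|$, and its *weight* $\|u\|$ counts each $0$ twice. Weights add in monomials.
3. $\ell^u$ is the coefficient of $u$ in $\ell=\log S$. Thus $\ell^0=1$, $\ell^i=W^i$, $\ell^{ij}=A^{ij}$ and $\ell^{i0}=-\ell^{0i}=H^i$.
4. $\gamma$ is standard Gaussian measure. We identify Hilbert–Schmidt operators with their kernels.

We also use the polynomial expansion of the area [FH23]. Each bridge $B^i$ is determined by a sequence $g_i=(g_{i,k})_{k\ge1}$ of independent standard Gaussians, with $H^i=g_{i,1}/\sqrt{12}$ and $b^{ij}=\beta(g_i,g_j)$, where
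$$\beta(x,y)=x^\top\Gamma y=\sum_{k\ge1}c_k(x_{k+1}y_k-x_ky_{k+1}),\qquad c_k=\frac1{2\sqrt{(2k+1)(2k+3)}}. \tag{2}$$

## 2 The Generator Architecture

Let $(\eta_I)$ be independent random elements, indexed by the finite sets $I\subset\mathbb N$, whose laws depend only on $|I|$. Write $\zeta=\eta_\emptyset$ for the shared noise and $z_i=\eta_{\{i\}}\sim\nu$ for the noise of coordinate $i$.

**Definition 2.1 (Pairwise generator).** A pairwise generator consists of standard Gaussian increments $W^i=w(z_i)$ and square integrable areas
$$\tilde A^{ij}=-\tilde A^{ji}=a(\zeta,z_i,z_j,\eta_{\{i,j\}}),\qquad i<j.$$
Its *area operator* $K=K_\zeta$ on $L^2(\nu)$ has the kernel obtained by integrating out the last argument of $a$.

The approximations of Davie and Foster have this form, with $K$ of finite rank. So does the generator of [Jel+23], including its bridge-flipping step.

**Definition 2.2 (Pair-net).** Let $f:\mathbb R^{n+1}\times\mathbb R^{n+1}\to\mathbb R$ be in $L^2(\gamma\otimes\gamma)$. Take standard Gaussian $W^i\in\mathbb R$ and $x_i\in\mathbb R^{n+1}$ and uniform signs $\xi_0,\xi_1,\dots$, all independent. The Pair-net with function $f$ and *noise dimension* $n$ returns, for $i<j$,
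$$\tilde H^i=\frac{\xi_0\xi_ix_{i,1}}{\sqrt{12}},\qquad \tilde b^{ij}=\xi_0\xi_i\xi_jf(x_i,x_j),\qquad \tilde A^{ij}=\tilde H^iW^j-W^i\tilde H^j+\tilde b^{ij}.$$
It is *regular* if $f$ is locally Lipschitz and $|\nabla f|$ has at most polynomial growth.

Here $\zeta=\xi_0$ and $z_i=(W^i,\xi_i,x_i)$. We do not assume that $f$ is antisymmetric. Let $T_f$ be the operator on $L^2(\gamma)$ with kernel $f$, and let $\iota:L^2(\gamma)\to L^2(\nu)$ be the isometry $\iota\phi=\xi\phi(x)$. Then
$$K=\xi_0\big(v\otimes w-w\otimes v+\iota T_f\iota^*\big), \tag{3}$$
where $v$ is the image under $\iota$ of the first coordinate divided by $\sqrt{12}$.

### 2.1 Completions and Weak Order

**Definition 2.3 (Completion).** A completion in dimension $d$ is a random Lie polynomial $\tilde\ell$ of bounded degree, defined on any extension of the probability space, with $\tilde\ell^0=1$, $\tilde\ell^i=W^i$ and $\tilde\ell^{ij}=\tilde A^{ij}$. Put $\tilde S=\exp\tilde\ell$ and $\rho=\max_u|\tilde\ell^u|^{1/\|u\|}$.

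- It has *order $p$* if $\mathbb E\rho^{2p+2}<\infty$ and all monomials in the $\tilde\ell^u$ of weight at most $2p+1$ have their Brownian means.
- It satisfies $\mathsf M(N)$ if all monomials of weight at most $N$ in the variables $\tilde S^i,\tilde S^{ij},\tilde S^{ijk}$, with $1\le i,j,k\le d$, are integrable and have their Brownian means.
- It is *local* if each $\tilde\ell^u$ is a function of those $\eta_I$ for which $I$ consists of letters of $u$, and this function is unchanged by order-preserving relabelling. Independent noise may first be appended to the $\eta_I$.

A generator *supports order $p$* if it has a completion of order $p$ in every dimension.

Order $p$ implies $\mathsf M(2p)$. A completion defines a log-ODE scheme for (1): at each step, draw an independent copy of $\tilde\ell$, multiply $\tilde\ell^u$ by $h^{\|u\|/2}$, replace each letter $i$ by $V_i$, and follow the resulting vector field for unit time.

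**Proposition 2.4.**

1. *A completion of order $p$ gives weak error $O(h^p)$ whenever the $V_i$ and $\varphi$ are smooth and bounded with all derivatives bounded.*
2. *Suppose $\mathsf M(N)$ fails. Apply the scheme to the linear equation $dX=X\otimes\circ\,dW$, $X_0=1$, in the tensor algebra truncated at level three. Then some monomial of weight $q\le N$ is either not integrable after one step, or has weak error exactly $ch^{q/2-1}$ at time one, with $c\ne0$.*

Part 1 is the usual principle of [Kus04, LV04]. By part 2, a failure of $\mathsf M(2p+2)$ limits the global weak order to $p$ for polynomial test functions, which is the notion of weak order used in [Jel+23].

## 3 Finite Networks

### 3.1 Spectral Rigidity

**Theorem 3.1 (Rigidity).** *Suppose that a pairwise generator has either*

- *a local completion satisfying $\mathsf M(10)$ in some dimension $d\ge5$, or*
- *completions satisfying $\mathsf M(10)$ in arbitrarily large dimensions.*

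*Then, for almost every $\zeta$, the operator $K$ is skew-adjoint and its non-zero eigenvalues are exactly*
$$\pm\frac{\mathrm i}{(2j-1)\pi},\qquad j\ge1,$$
*each with multiplicity one. In particular, $K$ is not trace class.*

*Moreover, for any pairwise generator with $\operatorname{rank}K\le r$ almost surely, a completion satisfying $\mathsf M(10)$ can exist only if $d\le C(r+1)^6$, where $C$ is an absolute constant.*

The same numbers govern the largest singular values of the true area matrix as $d\to\infty$ [DO26]. Here they are forced by finitely many types of moment.

The mechanism is as follows. On $L^2[0,1]$, the operators $J\phi(t)=\int_0^t\phi(s)\,ds$ and $J'\phi(t)=\int_0^ts\phi(s)\,ds$ satisfy $J'J-JJ'=J^3$. The first describes double integrals, and the second is a slice of the triple integrals. Moments of weight ten transfer enough of this identity to the generator to make the traces of high powers vanish.

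### 3.2 The Barrier at Order Four

**Proposition 3.2.** *The operator $T_f$ is trace class if $f$ is a finite ReLU or LeakyReLU network. The same holds if $f$ is smooth and each of its derivatives has polynomial growth.*

By (3), $K$ is then trace class. Theorem 3.1 therefore gives our first barrier.

**Theorem 3.3.** *Consider a Pair-net with $f$ as in Proposition 3.2, of any size and noise dimension. Then $\mathsf M(10)$ fails for every local completion when $d\ge5$, and for every completion when $d\ge d_0(f)$. Hence the Pair-net does not support order five.*

The barrier is attained within the architecture of [Jel+23].

**Theorem 3.4.** *Fix a LeakyReLU slope in $[0,1)$. There is a Pair-net with one hidden layer, finite width and finite noise dimension that has a local completion of order four in every dimension.*

The network is chosen to match six particular moments of $(H,b)$. Each higher integral is then replaced by its quadratic regression on $(H,b)$ plus a Gaussian residual.

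**Remark 3.5.** The obstruction cannot be detected from finitely many moments of the area alone. Bilinear Pair-nets match all moments of $(W,H,A)$ up to any prescribed degree, in all dimensions at once (Appendix D.3), and Theorem 3.3 still applies to them.

## 4 The Noise Dimension

A regular Pair-net can have the spectrum required by Theorem 3.1. It then meets a second obstruction. High order forces its singular functions to have many Gaussian moments, and such functions must oscillate rapidly on a space of low dimension.

**Theorem 4.1.** *Consider a regular Pair-net with noise dimension $n\ge2$, and put $q=\lfloor n/2\rfloor+1$. Then $\mathsf M(8q)$ fails for every local completion when $d\ge4q$, and for every completion when $d\ge d_0(f)$. Hence the Pair-net does not support order $4q$.*

**Theorem 4.2.** *For every $p\ge1$ there is a regular Pair-net with noise dimension $8p+3$ that has a local completion of order $p$ in every dimension. Its function $f$ is antisymmetric and $C^1$, and $|\nabla f|$ has at most linear growth.*

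Together these give the following.

**Corollary 4.3.** *For $n\ge2$, the largest order $p_*(n)$ supported by a regular Pair-net with noise dimension $n$ satisfies*
$$\Big\lfloor\frac{n-3}8\Big\rfloor\le p_*(n)\le4\Big\lfloor\frac n2\Big\rfloor+3.$$

## 5 Conclusion and Open Directions

Among LeakyReLU Pair-nets that serve every dimension, the weak order can be raised from the observed two to four, and no further. Arbitrarily high order with regular Pair-nets requires both a different class of functions and a noise dimension proportional to the order.

Three questions remain. The constants in Corollary 4.3 do not match. Theorem 3.4 gives no bound on the size of the network, although its six moment equations could be imposed during training. Finally, we do not know whether local completions meet a barrier in dimensions three and four.

## A Moments and Weak Error

*Proof of Proposition 2.4.* For part 1, the value of $\varphi$ after one step from $x$ differs from
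$$\sum_{\|u\|\le2p+1}h^{\|u\|/2}\,\tilde S^u\,V_u\varphi(x)$$
by at most $C(\sqrt h\rho)^{2p+2}$. This follows from Taylor's formula when $\sqrt h\rho\le1$, and from boundedness otherwise. The mean of the sum equals that of the stochastic Taylor expansion, so the local error is $O(h^{p+1})$. Apply this to $P_t\varphi$, where $P_t$ is the semigroup of (1), and sum over the steps.

For part 2, each step multiplies the state by a dilated copy of the truncation of $\tilde S$. Let $P$ be a monomial of least weight $q$ at which $\mathsf M(N)$ fails. Assume that it is integrable, and let $c\ne0$ be the error in its mean. Chen's relation gives
$$P(g\otimes g')=P(g)+P(g')+\sum P'(g)P''(g'),$$
where $P'$ and $P''$ have weight less than $q$. By induction, after $s$ steps of unit length all monomials of weight less than $q$ have the correct mean, and the error for $P$ is $sc$. Taking $s=1/h$ and rescaling gives $ch^{q/2-1}$. ∎

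## B Proof of the Rigidity Theorem

Assume $\mathsf M(10)$ in a dimension $d\ge4$. We omit tildes, and $C$ denotes absolute constants.

**Step 1: $K$ is skew-adjoint.** After integrating out the pair noise, $A^{ij}$ has kernel $K$ if $i<j$ and $-K^*$ if $i>j$. The products of areas around the cycles $1234$, $1243$ and $1324$ have equal Brownian means. Therefore
$$-\mathbb E\operatorname{tr}(K^3K^*)=\mathbb E\operatorname{tr}(K^2K^{*2})=\mathbb E\operatorname{tr}(KK^*KK^*).$$
Expanding the square gives $\mathbb E\|K(K+K^*)\|_{HS}^2=0$. Hence $\|K+K^*\|_{HS}^2=2\operatorname{tr}\big(K(K+K^*)\big)=0$ almost surely.

Put $J=K+\frac12w\otimes w$. For all $i\ne j$ we now have $\mathbb E[S^{ij}\mid\zeta,z_i,z_j]=J(z_i,z_j)$.

**Step 2: three orthogonal families.** Fix distinct $i,j,k$. For $l\notin\{i,j,k\}$ put
$$Y_l=S^lS^{ilj}-S^{il}S^{lj},\qquad Z_l=S^{jl}S^{ilk}-(S^{ijl}+S^{jil})S^{lk}.$$
For Brownian motion, each factor is the multiple Wiener integral of the indicator of a simplex. Averaging a product over the $l$th coordinate integrates the product of the indicators over $t_l$. Both terms of $Y_l$ then give the kernel $(t_j-t_i)_+$, and both terms of $Z_l$ give $(t_k-\max(t_i,t_j))_+$.

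Thus $Y_l$ and $Z_l$ are centred given the other Brownian coordinates, and
$$\mathbb E[Y_lY_{l'}]=\mathbb E[Z_lZ_{l'}]=0\quad(l\ne l'),\qquad \|Y_l\|_2,\ \|Z_l\|_2\le C.$$
These statements concern moments of weight at most ten, so they also hold for the completion.

Next, let $R=R_\zeta$ be a measurable operator that commutes with $J$ and has $\|R\|\le1$. Put $\Phi=JR$, $\Phi^{ij}=\Phi(z_i,z_j)$ and
$$D_l=\Phi^{kl}S^{lj}-S^{kl}\Phi^{lj}.$$
Since $\Phi=JR=RJ$, each row and column of $\Phi$ has $L^2$ norm at most that of the corresponding row or column of $J$. Integrating first over $z_k$ and applying Jensen's inequality gives
$$\|\Phi^{kl}S^{lj}\|_2\le\|S^{kl}S^{lj}\|_2\le C.$$
The same argument bounds $S^{kl}\Phi^{lj}$ and $S^i\Phi^{kj}$ in $L^2$. Given $\zeta,z_j,z_k$, the $D_l$ are independent with mean $(\Phi J-J\Phi)(z_k,z_j)=0$. So they too are orthogonal, with $\|D_l\|_2\le C$.

**Step 3: a trace estimate.** Let $\langle\cdot\rangle$ denote expectation averaged over all ordered quadruples $(i,j,k,l)$ of distinct indices. We have
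$$S^i\Phi^{kj}Z_l=S^iS^{ilk}\Phi^{kj}S^{jl}-S^iS^{ijl}S^{lk}\Phi^{kj}-S^iS^{jil}S^{lk}\Phi^{kj},$$
and each term is integrable by Cauchy–Schwarz. Exchange $j$ and $l$ in the first term, exchange $k$ and $l$ in the second, and rename $(j,i,l)$ as $(i,l,j)$ in the third. This yields
$$\langle S^i\Phi^{kj}Z_l\rangle=\langle S^iS^{ijk}D_l\rangle-\langle S^lS^{ilj}S^{jk}\Phi^{ki}\rangle.$$
Since $\mathbb E[S^{il}S^{lj}S^{jk}\Phi^{ki}]=\mathbb E\operatorname{tr}(J^3\Phi)$, we obtain
$$\mathbb E\operatorname{tr}(J^3\Phi)=\langle S^iS^{ijk}D_l\rangle-\langle S^i\Phi^{kj}Z_l\rangle-\langle S^{jk}\Phi^{ki}Y_l\rangle. \tag{4}$$
The multipliers of $D_l$, $Z_l$ and $Y_l$ do not involve the index $l$ and are bounded in $L^2$. Averaging over $l$ first and using orthogonality gives
$$|\mathbb E\operatorname{tr}(J^4R)|\le Cd^{-1/2}. \tag{5}$$
The left side depends only on the generator and on $R$. It therefore vanishes if $d$ can be arbitrarily large.

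It also vanishes for a local completion with $d\ge5$. Let $\mathcal F=\sigma(\eta_I:I\subset\{i,j,k\})$. The norm $\|\mathbb E[Z_l\mid\mathcal F]\|_2$ depends only on the relative order of $i,j,k,l$. With five indices available, we can realise this order so that $l$ and $l+1$ both lie in $\{1,\dots,5\}\setminus\{i,j,k\}$. Then $Z_l$ and $Z_{l+1}$ are independent and identically distributed given $\mathcal F$, so
$$\|\mathbb E[Z_l\mid\mathcal F]\|_2^2=\mathbb E[Z_lZ_{l+1}]=0.$$
The same holds for $Y_l$ and $D_l$. The multipliers in (4) are $\mathcal F$-measurable, so all three terms are zero.

In either case, the choice $R=\operatorname{sgn}(\operatorname{tr}J^m)\,J^{m-4}/(1+\|J\|)^{m-4}$ shows that almost surely
$$\operatorname{tr}J^m=0\qquad\text{for all }m\ge4. \tag{6}$$

**Step 4: the spectrum.** For a Hilbert–Schmidt operator $T$, the regularised determinant is
$${\det}_2(1+sT)=\prod_\lambda(1+s\lambda)e^{-s\lambda},$$
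where the product runs over eigenvalues with algebraic multiplicity. It is entire in $s$, continuous in $T$, and equal to $\exp\big(-\sum_{m\ge2}(-s)^m\operatorname{tr}T^m/m\big)$ for small $s$ [Sim05, Chapter 9].

By (6), $\det_2(1+sJ)$ is the exponential of a polynomial and has no zeros. Hence $J$ has no non-zero eigenvalues, and $\det_2(1+sJ)=\det_2(1-sJ^*)=1$.

For small $s$, the rank-one perturbation formula reads
$$e^{s\theta}\,{\det}_2\big(1+s(K+\theta\,w\otimes w)\big)={\det}_2(1+sK)\,\big(1+s\theta\,(w,(1+sK)^{-1}w)_{L^2}\big).$$
It is elementary for finite rank $K$, since $\|w\|_2=1$, and extends by continuity. At $\theta=\pm\frac12$ the perturbed operators are $J$ and $-J^*$. Adding these two cases gives
$${\det}_2(1+sK)=\cosh(s/2).$$
The zeros $\pm(2j-1)\pi\mathrm i$ are simple, which proves the statement about the spectrum.

**Step 5: finite rank.** Suppose now only that $\operatorname{rank}K\le r$ and that $\mathsf M(10)$ holds with $d\ge4$. Then $\operatorname{tr}J=\frac12$. As $J+J^*\ge0$, the resolvent $R_t=(1+tJ)^{-1}$ satisfies $\|R_t\|\le1$ and $\|JR_t\|\le1/t$ for $t>0$. Take expected traces in the identity
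$$J=3JR_t-3JR_{2t}+JR_{3t}+6t^3J^4R_tR_{2t}R_{3t}.$$
By (5), we get $\frac12\le5(r+1)/t+Ct^3d^{-1/2}$. The choice $t=20(r+1)$ gives $d\le C(r+1)^6$. ∎

## C Networks Have Trace Class Kernels

*Proof of Proposition 3.2.* Let $\mathcal B$ be the Banach algebra of Fourier transforms of finite complex measures on a Euclidean space, with the total variation norm. It contains the Schwartz functions, and composition with a linear map does not increase its norm.

If $g\in\mathcal B$ and $\alpha,\alpha'$ are measurable maps, the kernel $\phi(x)g(\alpha(x)+\alpha'(y))\psi(y)$ is an integral of rank-one kernels. Its trace norm is therefore at most
$$\|g\|_{\mathcal B}\,\|\phi\|_{L^2(\gamma)}\|\psi\|_{L^2(\gamma)}. \tag{7}$$
In the smooth case, $f(x,y)e^{-(|x|^2+|y|^2)/8}$ is a Schwartz function and $e^{|x|^2/8}\in L^2(\gamma)$, so (7) applies.

Now let $f$ be a ReLU or LeakyReLU network. Differences of maxima of finitely many affine functions form a vector space closed under taking positive parts, so $f$ is such a difference. Affine kernels have finite rank. It therefore suffices to treat $m_N(\alpha(x)+\alpha'(y))$, where $\alpha,\alpha'$ are affine and
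$$m_N(u)=\max(0,u_1,\dots,u_N).$$

We claim that $\chi m_N\in\mathcal B$ for every $\chi\in C_c^\infty$, and argue by induction from $m_0=0$. Near any $u\ne0$, one of the $N+1$ entries is strictly below the maximum and can be dropped. There $m_N$ is a linear function plus the composition of $m_{N-1}$ with a linear map. A partition of unity proves the claim when $\chi$ is supported away from $0$.

Choose $\chi$ supported in $\{\frac12\le|u|\le2\}$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}u)=1$ for $u\ne0$, and put $g=\chi m_N\in\mathcal B$. By homogeneity,
$$m_N(u)=\sum_{j\in\mathbb Z}2^jg(2^{-j}u). \tag{8}$$
The sum over $j\le j_0$ converges in $\mathcal B$ and equals $m_N$ on $\{|u|<2^{j_0}\}$. This completes the induction.

Finally, substitute $u=\alpha(x)+\alpha'(y)$ in (8). The $j$th kernel vanishes unless $|\alpha(x)|\ge2^{j-2}$ or $|\alpha'(y)|\ge2^{j-2}$. Split this region into two disjoint product sets and apply (7). The trace norm of the $j$th kernel is at most
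$$2^j\|g\|_{\mathcal B}\Big(\gamma\big(|\alpha|\ge2^{j-2}\big)^{1/2}+\gamma\big(|\alpha'|\ge2^{j-2}\big)^{1/2}\Big),$$
which is summable over $j\in\mathbb Z$. ∎

## D Construction of Order Four

**Lemma D.1.** *Let $\mu$ be a $C^1$ map from a Banach space to $\mathbb R^k$ whose derivative at $x_0$ is onto. Every dense linear subspace contains a point $x$ with $\mu(x)=\mu(x_0)$.*

*Proof.* Choose $v_1,\dots,v_k$ in the subspace whose images under the derivative form a basis. By the implicit function theorem, the equation $\mu(y+\sum t_iv_i)=\mu(x_0)$ has a solution $t$ for every $y$ near $x_0$. Take $y$ in the subspace. ∎

### D.1 The Network

We first find an antisymmetric network for which $(\tilde H,\tilde b)$ has the same moments as $(H,b)$ up to degree four, in every dimension.

By reflection of coordinates and time reversal, the Brownian pair $(H,b)$ has the law in Definition 2.2 with $f=\beta$ and $n=\infty$. Because of the signs, a monomial has mean zero unless its degree is even and every index occurs an even number of times. Such a monomial has an even number of factors $b$.

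Write $f_{ij}=f(x_i,x_j)$ and $t_i=x_{i,1}$. For antisymmetric $f$, the remaining means of degree at most four are, up to sign, products of Gaussian moments and the six numbers
$$\mathbb Ef_{12}^2,\quad \mathbb E[t_1f_{12}f_{23}t_3],\quad \mathbb E[f_{12}f_{23}f_{34}f_{41}],\quad \mathbb E[t_1^2f_{12}^2],\quad \mathbb E[f_{12}^2f_{13}^2],\quad \mathbb Ef_{12}^4.$$
These are continuous polynomials on the space of antisymmetric $L^4$ kernels on $\mathbb R^{\mathbb N}\times\mathbb R^{\mathbb N}$. Their gradients at $\beta$ are non-zero multiples of
$$\beta,\quad x_1y_2-x_2y_1,\quad x^\top\Gamma^3y,\quad (x_1^2+y_1^2)\beta,\quad (|\Gamma x|^2+|\Gamma y|^2)\beta,\quad \beta^3,$$
where subscripts now denote coordinates of the two arguments.

These gradients are linearly independent. Suppose that a combination vanishes almost everywhere. Fixing the coordinates beyond the fourth gives a polynomial identity in eight variables.

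- Its terms of degree six eliminate the last coefficient.
- Its terms of degree four eliminate the preceding two, because $|\Gamma x|^2$ contains $x_2^2$.
- The monomials $x_1y_4$, $x_2y_3$ and $x_1y_2$ then eliminate the other three in turn.

Networks with one hidden layer and a bounded non-constant activation are dense in $L^4$ of any finite measure on a Euclidean space [Hor91, Theorem 1]. If $\sigma$ is our LeakyReLU, then $\sigma(t)-\sigma(t-1)$ is such an activation. Antisymmetrising a network only doubles its width. Hence antisymmetric one-hidden-layer networks in finitely many coordinates form a dense subspace, and Lemma D.1 gives the required $f$.

### D.2 The Completion

**Definition.** Work with infinitely many coordinates. Let $\mathcal L$ be the $L^2$ space of the bridges. Let $\mathcal Q\subset\mathcal L$ be the closure of the polynomials of degree at most two in $(H,b)$, and let $\Pi$ be the projection onto $\mathcal Q$.

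By D.1, substituting $(\tilde H,\tilde b)$ for $(H,b)$ defines an isometry $U$ on $\mathcal Q$. Let $G$ be an independent isonormal Gaussian process on $\mathcal L$, and put
$$\Psi=U\Pi+G(1-\Pi).$$
Then $\Psi$ preserves inner products and $\Psi1=1$.

Extend $\Psi$ coefficientwise to polynomials in the increments $W^i$ with coefficients in $\mathcal L$. It still preserves inner products, since the increments are independent of the coefficients on both sides. Every $\ell^u$ is such a polynomial. Set $\tilde\ell^u=\Psi\ell^u$ for $\|u\|\le9$, and $\tilde\ell^u=0$ otherwise. By linearity $\tilde\ell$ is a Lie polynomial, and $\Psi A=\tilde A$, so it is a completion.

**Locality and integrability.** For finite $I$, let $E_I$ be conditional expectation given the bridges indexed by $I$. Take a monomial $P$ of degree at most two. Average copies of $P$ in which the indices outside $I$ are replaced by disjoint sets of fresh indices. These averages converge in $L^2$ to $E_IP$, and their images under $U$ converge to $\mathbb E[UP\mid\xi_0,(z_i)_{i\in I}]$.

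Thus $E_I\mathcal Q\subset\mathcal Q$, and $E_I$ commutes with $\Pi$. Only finitely many different vectors $E_IP$ occur. Consequently, if $F=E_IF$, then $U\Pi F$ is a finite combination of the conditional expectations above. It depends only on $\xi_0$ and $(z_i)_{i\in I}$, and has moments of all orders.

For the Gaussian part, use the orthogonal Hoeffding decomposition $\mathcal L=\bigoplus_I\mathcal L_I$. The restrictions of $G$ to the summands are independent, and we append them to the corresponding $\eta_I$. If $F=E_IF$, then $G(1-\Pi)F$ uses only subsets of $I$. All these operations commute with relabelling, so the completion is local.

**Symmetries.** Two involutions preserve Wiener measure.

- Negation acts by $(W,H,b)\mapsto(-W,-H,b)$ and multiplies $\ell^u$ by $(-1)^{\|u\|}$.
- The reversal $W_t\mapsto W_1-W_{1-t}$ acts by $(W,H,b)\mapsto(W,-H,-b)$ and multiplies $\ell^u$ by $(-1)^{|u|-1}$.

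Each induces an orthogonal map $\theta$ of $\mathcal L$ that preserves $\mathcal Q$. The law of $(W,\tilde H,\tilde b,G)$ is invariant under the same sign changes combined with $G\mapsto G\theta$. This transformation carries $\Psi\ell^u$ to the image under $\Psi$ of the transformed $\ell^u$. Hence $\tilde\ell$ has both symmetries. In particular, its moments of odd weight vanish.

**Moments of weight at most eight.** Factors $W^i$ and $\ell^0$ pass through $\Psi$, so we disregard them. Call the factors $A^{ij}$ and $\pm H^i$ *linear*, and all other factors *higher*. Linear factors have weight at least two, and higher factors have weight at least three.

The map $\Psi$ takes a product of at most two linear factors to the corresponding generated product. As $\Psi$ preserves inner products, a monomial has the correct mean whenever it splits into two groups, each consisting of one higher factor or of at most two linear factors.

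Counting weights, the only monomials without such a splitting are $\ell^u\ell^vA^{ij}$, where $u$ and $v$ each consist of three non-zero letters. These are odd under reversal, so they have mean zero on both sides. This proves Theorem 3.4. ∎

### D.3 Proof of Remark 3.5

Let $f=x^\top My$, where $M$ is antisymmetric and Hilbert–Schmidt. By Wick's formula, the moments of degree at most $2N$ are polynomials in $\operatorname{tr}M^{2j}$ and $(M^{2j})_{11}$ for $1\le j\le N$.

At $M=\Gamma$, a non-trivial combination of the gradients of the first family is a non-zero odd polynomial in $\Gamma$, which has infinite rank. The gradients of the second family have finite rank. They are independent because $(\Gamma^{2j})_{11}$ depends only on $c_1,\dots,c_j$, and contains $c_j$ only in the term $\pm c_1^2\cdots c_j^2$. Apply Lemma D.1 to the finitely supported antisymmetric matrices. ∎

## E Proofs for the Noise Dimension

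### E.1 Proof of Theorem 4.1

Put $m=2q$, so that $m\ge4$ and $m\ge n+1$. Suppose that $\mathsf M(8q)$ holds for a local completion with $d\ge4q$, or for completions in arbitrarily large dimensions. Theorem 3.1 applies. By (3), the singular values of $T_f$ then satisfy
$$\sigma_j\ge\sigma_{j+2}(K)\ge\frac1{\pi(j+2)}. \tag{9}$$

**Step 1: the range of $T_f$ lies in $L^m$.** For distinct indices $l_1,\dots,l_q>m$, define
$$\Xi=\prod_{i=1}^mA^{il_1}-\sum\prod_{r=1}^qA^{i_rl_r}A^{j_rl_r}.$$
The sum runs over the pairings $\{i_1,j_1\},\dots,\{i_q,j_q\}$ of $\{1,\dots,m\}$, each listed in one fixed order. Let $\Xi'$ be a copy that uses $q$ other indices $l_r$. Altogether this requires $4q$ coordinates.

Given the first $m$ Brownian coordinates, the vectors $(A^{il})_{i\le m}$, for $l>m$, are independent centred Gaussians with a common law. Wick's formula shows that $\Xi$ is conditionally centred, so $\mathbb E[\Xi\Xi']=0$. This moment has weight $8q$, so it also vanishes for the generator.

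For the generator, $\Xi$ and $\Xi'$ are independent and identically distributed given $\zeta,z_1,\dots,z_m$. Their conditional mean is therefore zero:
$$\int\prod_{i=1}^mK(z_i,y)\,\nu(dy)=\sum\prod_{r=1}^q\int K(z_{i_r},y)K(z_{j_r},y)\,\nu(dy).$$
Fix $\zeta$ and integrate against $\prod_i\psi(z_i)$, with $\psi$ bounded. Since $K^*=-K$, we obtain
$$\|K\psi\|_m^m=(m-1)!!\,\|K\psi\|_2^m.$$
By Fatou's lemma, $\overline{\operatorname{ran}}\,K\subset L^m(\nu)$.

Let $\mathcal R=\overline{\operatorname{ran}}\,T_f$. Formula (3) gives $\iota\mathcal R\subset\overline{\operatorname{ran}}\,K+\mathbb Rw$, so $\mathcal R\subset L^m(\gamma)$. The closed graph theorem yields
$$\|\phi\|_{L^m(\gamma)}\le C\|\phi\|_{L^2(\gamma)}\qquad(\phi\in\mathcal R). \tag{10}$$

**Step 2: few singular functions have low frequency.** Write $f=\sum_j\sigma_j\,\phi_j\otimes\psi_j$ with both families orthonormal in $L^2(\gamma)$. Since $m>2$, (10) and Hölder's inequality give a cube $Q\subset\mathbb R^{n+1}$ with $\int_Q\phi_j^2\,d\gamma\ge\frac12$ for all $j$. On $Q$ we use Lebesgue measure, which is comparable to $\gamma$. Thus $\|\phi_j\|_{L^2(Q)}^2\ge\delta$ for some $\delta>0$.

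Let $P_L$ be the projection of $L^2(Q)$ onto the elements of the product cosine basis whose indices are all at most $L$. In each variable, its kernel is a sum of two Dirichlet kernels, whose $L^{m/(m-1)}$ norms are $O(L^{1/m})$.

By (10) and Hölder's inequality, the functional $\phi\mapsto P_L\phi(x)$ on $\mathcal R$ therefore has norm at most $CL^{(n+1)/m}\le CL$, uniformly in $x\in Q$. Bessel's inequality gives
$$\sum_j\|P_L\phi_j\|_{L^2(Q)}^2\le CL^2.$$
Hence $\|(1-P_L)\phi_j\|_{L^2(Q)}^2\ge\delta/2$ for all but at most $C'L^2$ indices $j$. Using (9), we find
$$\int\|(1-P_L)f(\cdot,y)\|_{L^2(Q)}^2\,\gamma(dy)=\sum_j\sigma_j^2\|(1-P_L)\phi_j\|_{L^2(Q)}^2\ge\frac\delta2\sum_{j>C'L^2}\sigma_j^2\ge\frac c{L^2}. \tag{11}$$

**Step 3: contradiction.** For $g\in H^1(Q)$, the cosine coefficients satisfy $\sum_\kappa|\kappa|^2\hat g(\kappa)^2\le C\|\nabla g\|_{L^2(Q)}^2$. So $L^2\|(1-P_L)g\|_{L^2(Q)}^2$ is bounded by $C\|\nabla g\|_{L^2(Q)}^2$ and tends to zero as $L\to\infty$.

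Since $f$ is regular, dominated convergence shows that the left side of (11) is $o(L^{-2})$. This is a contradiction. ∎

### E.2 Proof of Theorem 4.2

Put $m=4p+2$ and $n=2m-1=8p+3$. Constants may depend on $p$.

**Step 1: infinitely many variables from $n$ uniform ones.** Consider the map $g\mapsto(\int_0^1g^r)_{r=1}^m$ on $L^m[0,1]$. At the Gaussian quantile function $g_0$, its gradients $rg_0^{r-1}$ are linearly independent. By Lemma D.1, some real $1$-periodic trigonometric polynomial $g$, of degree $D$ say, has the first $m$ standard Gaussian moments.

Choose $\lambda_2,\lambda_3,\ldots\in\mathbb Z^n$ successively so that no $m$ or fewer of them satisfy a non-trivial linear relation with integer coefficients bounded by $mD$. At stage $k$, this excludes at most $Ck^{m-1}$ lattice points. We can therefore arrange
$$|\lambda_k|\le Ck^\theta,\qquad\theta=\frac{m-1}n<\frac12.$$

Put $\psi_k(u)=g(\lambda_k\cdot u)$, with $u$ uniform on $[0,1]^n$. In a product $\prod_k\psi_k^{r_k}$ with $\sum_kr_k\le m$, expand each $g^{r_k}$ in its Fourier series. By the choice of the $\lambda_k$, only the constant terms contribute to the mean. Thus the $\psi_k$ have the moments of independent standard Gaussians up to degree $m$.

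**Step 2: a $C^1$ kernel.** For $x\in\mathbb R^{n+1}$, let $u(x)$ be obtained by applying the Gaussian distribution function to the last $n$ coordinates. Define $\phi_1(x)=x_1$ and $\phi_k(x)=\epsilon_k\psi_k(u(x))$ for $k\ge2$, with signs $\epsilon_k$ to be chosen. Following (2), set
$$f(x,y)=\sum_{k\ge1}c_k\big(\phi_{k+1}(x)\phi_k(y)-\phi_k(x)\phi_{k+1}(y)\big).$$
The first term is smooth, and its gradient has linear growth.

For $k\ge2$, the $k$th term is a trigonometric polynomial in $(u(x),u(y))$ multiplied by $\epsilon_k\epsilon_{k+1}$. These products of signs can be prescribed freely. In a dyadic block $N\le k<2N$, each trigonometric polynomial and its first derivatives are bounded by $CN^{\theta-1}$, and its second derivatives are bounded by $C$.

Choose the products of signs independently at random. Hoeffding's inequality and a union bound over a grid of mesh $N^{-2}$ show that, for some choice, the sum over the block has $C^1$ norm at most
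$$CN^{\theta-1/2}\sqrt{\log N}.$$
This is summable over dyadic $N$. Since $u$ is smooth with bounded derivative, the series for $f$, summed by blocks, defines an antisymmetric $C^1$ function whose gradient has at most linear growth.

**Step 3: the completion.** Put $\tilde g_{i,k}=\xi_0^k\xi_i\phi_k(x_i)$. The family $(W^i,\tilde g_{i,k})$ has the same moments as $(W^i,g_{i,k})$ up to degree $4p+2$. Substitution is therefore an isometry on polynomials of degree at most $2p+1$. It extends to an isometry $\Psi$ on the sum of the Wiener chaoses of those degrees, and $\Psi$ preserves means.

If the degrees of $F$ and $F'$ sum to at most $2p+1$, then $\Psi(FF')=\Psi F\,\Psi F'$. Indeed, this holds for polynomials, and it passes to the limit because the $L^2$ and $L^4$ norms are equivalent on chaoses of bounded degree.

The variable $\ell^u$ has degree at most $\|u\|$. Set $\tilde\ell^u=\Psi\ell^u$ for $\|u\|\le2p+1$, and $\tilde\ell^u=0$ otherwise. By (2),
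$$\Psi H^i=\tilde H^i,\qquad\Psi b^{ij}=\xi_0\xi_i\xi_jf(x_i,x_j).$$
So $\tilde\ell$ is a completion of the Pair-net with function $f$. It is local, because substitution respects the coordinates involved and commutes with relabelling. By multiplicativity, every monomial of weight at most $2p+1$ is square integrable and has its Brownian mean.

Finally, let $\|u\|=k\le2p+1$ and $j=\lfloor(2p+1)/k\rfloor$. Then $\tilde\ell^u\in L^{2j}$ and $2jk\ge(j+1)k\ge2p+2$. Hence $\mathbb E\rho^{2p+2}<\infty$, and the completion has order $p$. ∎
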